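# Sharp limits of single-input state feedback under denial-of-service: A sensitivity function approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies single-input continuous-time linear systems whose static state feedback is disabled by denial-of-service (DoS) attacks. The attacks have average frequency at most $1/\tau_D$, average duration ratio at most $1/T$, and arbitrary finite burst constants. For every loop of order $n$ without hidden modes, a formula in the sensitivity function gives the worst-case growth rate to within $2\log(82n)/\tau_D$. The term $2\log n$ in this error cannot be reduced. Two limits of resilient control follow. For an exponentially unstable plant with $\nu\ge2$ poles in the closed right half-plane and fixed $\tau_D$, the least resilient gain is asymptotic, as $T\downarrow1$, to an explicit multiple of $\big[\tfrac{1}{T-1}\log\tfrac1{T-1}\big]^{\nu}$. Also, the bound on $\tau_D$ given by Gao, Jiang and Chai for learned optimal regulators must be doubled to hold in general, and the factor two is optimal.

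**Index Terms.** Denial-of-Service Attack, Average Dwell Time, Sensitivity Function, Fundamental Limitations, Resilient Optimal Control

## I. Introduction

A feedback system under DoS attacks alternates between a closed loop and an open loop. Its stability is usually certified by the average dwell-time method [2], [3], [4]. One bounds the growth rate under attack and the decay rate under normal communication, and charges a jump factor to every switch.

Gao, Jiang and Chai [1] made this method data-based. For any bound on the attack duration, they learn a sufficiently fast optimal regulator, and they bound the tolerable attack frequency through the condition numbers of two learned matrices. This leaves open how much of the frequency restriction is real, and whether another gain could tolerate the same attacks more cheaply.

Much less is known about necessity than about sufficiency. Converse theorems for average dwell time [5] and numerical methods for dwell time [6] describe stability through Lyapunov functions that have to be searched for. Inequalities for the joint spectral radius [7], [8] involve long matrix products. For two modes that differ by a rank-one matrix, a frequency-domain test decides whether a common quadratic Lyapunov function exists [9], but both modes must be stable. Chitour and Sigalotti [10] proved limits on the decay rate of planar systems under intermittent actuation, with no constraint on the switching frequency.

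The mechanism at work here is peaking [11]. Polynomial overshoot estimates give sufficient conditions for the high-gain stabilization of switched systems [12], and Quan and Wang [13] recently found the optimal order of the overshoot of a single transient. However, one large transient does not imply instability. One needs to know how much of the peak an attacker can recover at every attack.

### Contributions

First, we determine the worst-case amplification per attack, up to a factor $(82n)^2$, for every single-input loop without hidden modes (Theorem 1). The formula involves only the sensitivity function. Its necessary half loses no constant, and the order $n^2$ in its sufficient half is attained (Proposition 1). To our knowledge, no earlier explicit criterion has an error independent of the plant and the gain.

Second, for exponentially unstable plants with at least two poles in the closed right half-plane, we find the exact asymptotics of the least resilient gain as $T\downarrow1$ at a fixed attack frequency (Theorem 2).

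Third, we determine how far the frequency bound of [1] can be improved (Theorem 3). For a plant of order at least two that is not Hurwitz, with fixed weights and $T\downarrow1$, the true critical $\tau_D$ is asymptotically between one half and two thirds of that bound. In contrast, for every exponentially unstable plant of order at least three, some weights make the bound insufficient. Twice the bound always suffices, and no smaller multiple does.

### Structure

Section II states the problem and defines a sensitivity index. Section III proves the results. Section IV applies them to the cruise control model of [1], and Section V concludes.

### Notations

$|\cdot|$ is the Euclidean norm or its induced norm, and $r(M)$ is the spectral radius of $M$. For $P\succ0$, $\operatorname{cond}P$ is the ratio of its extreme eigenvalues. Logarithms are natural, and $f\sim g$ means $f/g\to1$. We write
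$$\rho=1-\frac1T,\qquad L_T=\log\frac1{T-1}.$$

## II. Problem Formulation and Preliminaries

This section describes the attacked loop, recalls the design of [1], and introduces the quantity that will replace its condition numbers.

### A. Output Regulation Under DoS Attacks

Consider
$$\dot x=Ax+Bu+Dv,\qquad \dot v=Ev,\qquad e=Cx+Fv,$$
with $x\in\mathbb R^n$ and $u\in\mathbb R$. Let $(X,U)$ solve the regulator equations $XE=AX+BU+D$ and $CX+F=0$.

As in [1], the input is $u=Uv-K(x-Xv)$ under normal communication and $u=Uv$ under attack. With $A_K=A-BK$, the error $\tilde x=x-Xv$ obeys
$$\dot{\tilde x}=\begin{cases}A\tilde x&\text{under attack},\\ A_K\tilde x&\text{otherwise.}\end{cases}\tag{1}$$
Let $\Phi(t)$ be the transition matrix of (1). Let $a$ and $-\sigma$ be the largest real parts of the eigenvalues of $A$ and $A_K$, respectively.

**Assumption 1.** $(A,B)$ is controllable.

Fix $T>1$ and $\tau_D>0$. A sequence of attack intervals is *admissible* if it satisfies the following two assumptions from [4] for some finite $\eta$ and $\kappa$.

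**Assumption 2 (DoS Frequency).** At most $\eta+(t_b-t_a)/\tau_D$ attacks start in any interval $[t_a,t_b]$.

**Assumption 3 (DoS Duration).** The attacks cover at most $\kappa+(t_b-t_a)/T$ time units of any interval $[t_a,t_b]$.

**Definition 1.** A gain $K$ is *resilient* if $\Phi(t)\to0$ under every admissible attack sequence. The infimum of the values of $\tau_D$ for which $K$ is resilient is denoted by $\tau^*$. The *worst-case growth rate* is
$$\Lambda=\sup_{\text{admissible}}\ \limsup_{t\to\infty}\frac1t\log|\Phi(t)|.$$

If $\Lambda<0$, then $K$ is resilient and $e(t)\to0$. If $\Lambda>0$, some solution of (1) is unbounded. Resilience persists when $\tau_D$ increases. Like the criterion of [1], it concerns all $\eta$ and $\kappa$ at once, and our lower bounds use this freedom.

### B. Resilient Optimal Control

The design of [1] finds a positive $\lambda^+>a$ and sets $\lambda^-=2\lambda^+/(T-1)$. For a weight $Q\succ0$, it learns the positive definite solutions of
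$$(A-\lambda^+I)^TP^++P^+(A-\lambda^+I)=-I,$$
$$(A+\lambda^-I)^TP+P(A+\lambda^-I)+Q-PBB^TP=0,\tag{2}$$
and the gain $K=B^TP$. The scaling of $P^+$ is immaterial. The condition for resilience in [1, Theorem 1] is
$$\tau_D\ge\bar\tau:=\frac{T}{4\lambda^+}\log\big(\operatorname{cond}P\,\operatorname{cond}P^+\big).\tag{3}$$
It is stated there for each policy iterate $(K_k,P_k)$. These iterates converge to $(K,P)$ [14].

### C. A Sensitivity Index

The sensitivity function of the attack-free loop is
$$S(z)=\frac1{1+K(zI-A)^{-1}B}=\frac{\det(zI-A)}{\det(zI-A_K)}.$$
It maps a probing signal added at the input to the total input, so it does not depend on a state-space model.

Let $\alpha>a$ and $\beta>-\sigma$. Then $1/S$ is bounded on $H_0=\{\operatorname{Re}p>\alpha\}$, and $S$ is bounded on $H_1=\{\operatorname{Re}q>\beta\}$. For $p\in H_0$ and $q\in H_1$, put
$$\xi_p=\operatorname{Re}p-\alpha,\qquad\zeta_q=\operatorname{Re}q-\beta,\qquad\Delta(p,q)=|p-q|+\frac{\xi_p+\zeta_q}2.$$
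Define
$$\Theta(\alpha,\beta)=\sup_{p\in H_0,\ q\in H_1}\ \frac{\xi_p\zeta_q}{\Delta(p,q)^2}\left|\frac{S(q)}{S(p)}\right|.\tag{4}$$
This number is finite because $\xi_p\zeta_q\le\Delta^2$. Taking $p=q\to+\infty$ shows that $\Theta\ge1$. Finally, define
$$\hat\Lambda=\inf_{\alpha>a,\ \beta>-\sigma,\ \alpha\ge\beta}\left\{\frac\alpha T+\beta\rho+\frac{\log\Theta(\alpha,\beta)}{\tau_D}\right\}.\tag{5}$$

We use the Kreiss matrix theorem in the following form [15], [16]. For a Hurwitz $n\times n$ matrix $M$ and the operator norm induced by any norm on $\mathbb C^n$,
$$\sup_{t\ge0}\|e^{Mt}\|\le \mathrm e\,n\sup_{\operatorname{Re}z>0}\operatorname{Re}z\,\|(zI-M)^{-1}\|.\tag{6}$$
The choice of norm is irrelevant because the proof is scalar. One applies a unit functional and a unit vector to the resolvent to get a rational function $R$ of degree at most $n$. One then inverts the Laplace transform on $\operatorname{Re}z=1/t$, integrates by parts, and uses Spijker's inequality $\int|R'|\,|dz|\le2\pi n\sup|R|$ on that line.

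## III. Main Results

We first compare $\Lambda$ with $\hat\Lambda$. We then derive the least resilient gain and examine condition (3).

### A. Worst-Case Growth Rate Under DoS

The first lemma assigns prices to attack time and to the number of attacks. Its proof combines convex duality with a standard way of joining products from an irreducible set of matrices; see, e.g., [17].

**Lemma 1.** Let Assumption 1 hold and let $(K,A)$ be observable. There exist $\alpha\ge a$, $\beta\ge-\sigma$ and $m\ge0$, with $\alpha\ge\beta$, such that
$$\Lambda=\frac\alpha T+\beta\rho+\frac m{\tau_D}\tag{7}$$
and, for all $N\ge1$ and $s_i,t_i\ge0$,
$$\log r\big(e^{As_N}e^{A_Kt_N}\cdots e^{As_1}e^{A_Kt_1}\big)\le\alpha\sum_i s_i+\beta\sum_i t_i+mN.\tag{8}$$

*Proof.* Call a finite list of positive times $s_i,t_i$ a *pattern*, and call the product in (8) its matrix.

The linear span of the pattern matrices is closed. It therefore contains $e^{As}e^{A_Kt}e^{As'}$ and all derivatives of this expression at zero. In particular, it contains $A^i(A-A_K)A^j=A^iBKA^j$ for all $i,j$. By controllability and observability, the span is $\mathbb R^{n\times n}$. Choose pattern matrices $Z_1,\dots,Z_{n^2}$ forming a basis. By compactness, there is $c>0$ such that
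$$\max_l|YZ_lY'|\ge c\,|Y|\,|Y'|\quad\text{for all }Y,Y'\in\mathbb R^{n\times n}.\tag{9}$$

To a pattern with matrix $Y$ and length $w=\sum(s_i+t_i)$, assign the triple
$$(\delta,f,\gamma)=\frac1w\Big(\sum s_i,\ N,\ \log r(Y)\Big).$$
Let $\mathcal C$ be the convex hull of these triples. We claim that $\gamma\le\Lambda$ at every point of $\mathcal C$ with $\delta<1/T$ and $f<1/\tau_D$.

Write such a point as a finite convex combination, with weights $\theta_j$, of patterns of lengths $w_j$. For large $L$, form a block that repeats the $j$th pattern $\lfloor\theta_jL/w_j\rfloor$ times, for each $j$ in turn. Concatenate infinitely many blocks. Before each run of repetitions, insert a connecting pattern chosen by (9), with $Y$ the matrix of the run and $Y'$ the transition matrix so far.

Each block has length $L+O(1)$, attack time $\delta L+O(1)$, and $fL+O(1)$ attacks. For large $L$, the sequence is therefore admissible, with $\eta$ and $\kappa$ of order $L$. Each block multiplies $|\Phi|$ by at least $e^{\gamma L-O(1)}$. Letting $L\to\infty$ proves the claim.

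Thus $\mathcal C$ is disjoint from the open convex set $\{\delta<1/T,\ f<1/\tau_D,\ \gamma>\Lambda\}$. Separation gives $m_0,m_1,m\ge0$, not all zero, with
$$m_0(\gamma-\Lambda)\le m_1(\delta-1/T)+m(f-1/\tau_D)\quad\text{on }\mathcal C.$$
A pattern with one very long normal interval shows that $m_0>0$, so we normalize $m_0=1$.

Set $\beta=\Lambda-m_1/T-m/\tau_D$ and $\alpha=\beta+m_1$. Then (7) holds. Inequality (8) holds for positive times, and by continuity for nonnegative times. Taking $N=1$, one time equal to zero and the other tending to infinity gives $\alpha\ge a$ and $\beta\ge-\sigma$. ∎

The next lemma is the main step. It constructs two norms from $S$, one adapted to each mode of (1).

**Lemma 2.** Let Assumption 1 hold, let $\alpha>a$ and $\beta>-\sigma$, and write $\Theta=\Theta(\alpha,\beta)$. There are norms $\|\cdot\|_0$ and $\|\cdot\|_1$ on complex row vectors, each at most $\sqrt\Theta$ times the other, such that for all $t\ge0$,
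$$\|\ell e^{At}\|_0\le82n\,e^{\alpha t}\|\ell\|_0,\qquad\|\ell e^{A_Kt}\|_1\le82n\,e^{\beta t}\|\ell\|_1.\tag{10}$$

*Proof.* *Step 1: weights.* Define
$$\phi(p)=\inf_{q\in H_1,\ S(q)\ne0}\frac{\sqrt\Theta\,\Delta(p,q)}{\sqrt{\zeta_q|S(q)|}},\qquad\psi(q)=\inf_{p\in H_0}\frac{\sqrt\Theta\,\Delta(p,q)}{\phi(p)}.$$
By (4) and these definitions,
$$\frac{\xi_p}{|S(p)|}\le\phi(p)^2,\qquad\zeta_q|S(q)|\le\psi(q)^2,\qquad\phi(p)\psi(q)\le\sqrt\Theta\,\Delta(p,q).\tag{11}$$
For $p,z\in H_0$, the triangle inequality and $\xi_z\le\xi_p+|p-z|$ give
$$\xi_z\Delta(p,q)\le(\xi_p+2|p-z|)\,\Delta(z,q).$$
The analogous inequality holds in the second variable. Hence $\bar f(p)=\phi(p)/\xi_p$ and $\bar g(q)=\psi(q)/\zeta_q$ satisfy
$$\bar f(p)\le\Big(1+\frac{2|p-z|}{\xi_p}\Big)\bar f(z),\qquad\bar g(q')\le\Big(1+\frac{2|q'-q|}{\zeta_{q'}}\Big)\bar g(q).\tag{12}$$
By (11), $\phi$ is not identically zero, so by (12) it is positive everywhere. The same then follows for $\psi$. Moreover, (12) shows that $1/\bar f$ and $1/\bar g$ grow at most linearly.

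*Step 2: norms.* For a row vector $\ell$, put
$$f_\ell(z)=\ell(zI-A)^{-1}B,\qquad g_\ell(z)=\ell(zI-A_K)^{-1}B=S(z)f_\ell(z),$$
$$N_0(\ell)=\sup_{H_0}|f_\ell|/\bar f,\qquad N_1(\ell)=\sup_{H_1}|g_\ell|/\bar g.$$
Both suprema are finite, since $f_\ell$ and $g_\ell$ are strictly proper and have no poles in the respective closed half-planes. They are norms by controllability. Set
$$\|\ell\|_0=\max\{N_0,\ N_1/\sqrt\Theta\},\qquad\|\ell\|_1=\max\{N_1,\ N_0/\sqrt\Theta\}.$$
Since $\Theta\ge1$, each is at most $\sqrt\Theta$ times the other.

*Step 3: a resolvent bound.* Let $\|\ell\|_0\le1$, $p\in H_0$ and $\ell'=\ell(pI-A)^{-1}$. We show that
$$\|\ell'\|_0\le30/\xi_p.\tag{13}$$
The resolvent identity gives
$$f_{\ell'}(z)=\frac{f_\ell(z)-f_\ell(p)}{p-z},\qquad g_{\ell'}(q)=\frac{g_\ell(q)-S(q)f_\ell(p)}{p-q}.$$
These are holomorphic in $(p,z)\in H_0\times H_0$ and $(p,q)\in H_0\times H_1$, respectively.

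By (12),
$$|f_{\ell'}(z)|\le2\bar f(z)\Big(\frac1{|p-z|}+\frac1{\xi_p}\Big).$$
If $|p-z|\ge\xi_p/3$, this is at most $8\bar f(z)/\xi_p$. Otherwise, apply the maximum principle in $p$ on the disc $|p'-z|\le\xi_p/3$, where $\xi_{p'}\ge\xi_p/3$. This gives the bound $12\bar f(z)/\xi_p$. Thus $N_0(\ell')\le12/\xi_p$.

Next, (11) gives $|S(q)|\bar f(p)\le\sqrt\Theta\,\bar g(q)\Delta(p,q)/\xi_p$. With $d=|p-q|$, it follows that
$$|g_{\ell'}(q)|\le\sqrt\Theta\,\bar g(q)\Big[\frac1{\xi_p}+\frac3{2d}+\frac{\zeta_q}{2d\,\xi_p}\Big].\tag{14}$$
Let $R=\max\{\xi_p,\zeta_q\}/3$. There are three cases.

1. If $d\ge R$, the bracket is at most $7/\xi_p$.
2. If $d<R$ and $\xi_p=3R$, apply the maximum principle in $p$ on $|p'-q|\le R$. On this disc $\xi_{p'}\ge R$, so on its boundary the bracket is at most $12/\xi_p$.
3. If $d<R$ and $\zeta_q=3R$, apply the maximum principle in $q$ on $|q'-p|\le R$. On this disc $|q'-q|\le2R$, so $\zeta_{q'}=\theta R$ with $1\le\theta\le5$. On its boundary the bracket is at most $(11+\theta)/(2\xi_p)$, and (12) gives $\bar g(q')\le(1+4/\theta)\bar g(q)$. The product $(1+4/\theta)(11+\theta)/2$ is at most $30$ on $[1,5]$.

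Hence $N_1(\ell')\le30\sqrt\Theta/\xi_p$, which proves (13).

*Step 4: conclusion.* Apply (6) to $A-\alpha I$ acting on row vectors. Since $30\,\mathrm e<82$, the first bound in (10) follows. Relations (11) and (12) are unchanged when $(A,\alpha,\phi,S)$ is exchanged with $(A_K,\beta,\psi,1/S)$. The same argument therefore gives the second bound. ∎

We can now state the main theorem.

**Theorem 1.** Let Assumption 1 hold and let $(K,A)$ be observable. For every $T>1$ and $\tau_D>0$,
$$\hat\Lambda\ \le\ \Lambda\ \le\ \hat\Lambda+\frac{2\log(82n)}{\tau_D}.\tag{15}$$

*Proof.* For the upper bound, take $\alpha,\beta$ as in (5) and an admissible attack sequence. The interval $[0,t]$ splits into at most $2(\eta+t/\tau_D)+1$ intervals of constant mode. Apply Lemma 2 on each of them, changing norms at each switch. Since $\alpha\ge\beta$,
$$|\Phi(t)|\le c\,\big(82n\sqrt\Theta\big)^{2(\eta+t/\tau_D)+1}\,e^{\beta t+(\alpha-\beta)(\kappa+t/T)},$$
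with $c$ independent of $t$. Taking the growth rate and then the infimum proves the upper bound.

For the lower bound, take $\alpha,\beta,m$ from Lemma 1 and increase both $\alpha$ and $\beta$ by $\epsilon>0$. Inequality (8) remains true. Fix $p\in H_0$ and $q\in H_1$, let $d=|p-q|$, and define
$$Y_0=(pI-A)^{-1}(qI-A)=I+(q-p)\int_0^\infty e^{-ps}e^{As}\,ds,$$
$$Y_1=(pI-A_K)(qI-A_K)^{-1}=I+(p-q)\int_0^\infty e^{-qt}e^{A_Kt}\,dt.$$
Thus $Y_0$ is the integral of $e^{(A-\alpha I)s}$ against a complex measure of total variation $1+d/\xi_p$. Likewise, $Y_1$ is the integral of $e^{(A_K-\beta I)t}$ against a measure of total variation $1+d/\zeta_q$. Expanding $(Y_0Y_1)^N$ and using (8) together with $|\operatorname{tr}M|\le n\,r(M)$ gives
$$|\operatorname{tr}(Y_0Y_1)^N|\le n\Big[e^m\Big(1+\frac d{\xi_p}\Big)\Big(1+\frac d{\zeta_q}\Big)\Big]^N.\tag{16}$$

On the other hand,
$$(qI-A)(pI-A_K)=(pI-A)(qI-A_K)-(p-q)BK.$$
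Hence $Y_0Y_1-I$ has rank at most one. Since $\det(Y_0Y_1)=S(q)/S(p)$,
$$\operatorname{tr}(Y_0Y_1)^N=n-1+\big(S(q)/S(p)\big)^N.$$
Letting $N\to\infty$ in (16) yields
$$\left|\frac{S(q)}{S(p)}\right|\le e^m\frac{(\xi_p+d)(\zeta_q+d)}{\xi_p\zeta_q}\le e^m\frac{\Delta(p,q)^2}{\xi_p\zeta_q}.$$
So $\Theta\le e^m$, and (7) gives $\hat\Lambda\le\Lambda+\epsilon$. Since $\epsilon$ is arbitrary, the lower bound follows. ∎

*Remark 1.* Under Assumption 1, $(K,A)$ is observable exactly when $A$ and $A_K$ have no common eigenvalue. In general, $A$ and $A_K$ leave the unobservable subspace invariant and agree on it. By variation of constants, $\Lambda$ is then the maximum of the growth rate of the quotient loop and the real parts of the hidden modes. Theorem 1 applies to the quotient.

The left inequality in (15) is an equality for $n=1$, where $\Lambda=\max\{a,-\sigma\}/T-\sigma\rho\le\hat\Lambda$. The next result shows that the right inequality is sharp apart from the constant $82$.

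**Proposition 1.** Let $n\ge2$ be a power of two. There is a controllable and observable loop of order $n$ such that, for each $T>1$ and all sufficiently large $\tau_D$,
$$\Lambda\ge\hat\Lambda+\frac{\log(n^2/3)}{\tau_D}.$$

*Proof.* Let $\chi(z)=\mathrm i^n\mathsf T_n(-\mathrm iz)$, where $\mathsf T_n$ is the Chebyshev polynomial. This real polynomial has leading coefficient $2^{n-1}$ and roots $a_j=\mathrm i\cos\theta_j$, where $\theta_j=(2j-1)\pi/(2n)$. The inequalities
$$|\cos nw|\ge|\sinh(n\operatorname{Im}w)|\ge n|\operatorname{Im}\cos w|$$
give $|\chi(z)|\ge n|\operatorname{Re}z|$. By pole placement, choose a loop with $S(z)=\chi(z)/\chi(z+b)$. We let $b\to\infty$ and put $M=(2b)^{n-1}$.

We first bound $\Theta(\epsilon,\epsilon-b)$, uniformly for $0<\epsilon<1$. With $q'=q+b$, the expression in (4) is the product of
$$\frac{\xi_p}{\Delta}\left|\frac{\chi(p+b)}{\chi(p)}\right|\qquad\text{and}\qquad\frac{\zeta_q}{\Delta}\left|\frac{\chi(q'-b)}{\chi(q')}\right|.$$
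If $|p|,|q'|\le\sqrt b$, then $\Delta\sim b$ and each factor is at most $(1+o(1))M/n$.

In general, $2\Delta\ge\max\{b,\xi_p,\zeta_q\}$. So the first factor is $O(M)$ when $|p|\le\sqrt b$, and is $O((1+b/|p|)^{n-1})=o(M)$ otherwise. The second factor behaves in the same way. Therefore
$$\Theta(\epsilon,\epsilon-b)\le(1+o(1))M^2/n^2.\tag{17}$$

Next, let $y(s)=\sum_je^{a_js}/\chi'(a_j)$. The positive frequencies $\cos\theta_j$ are rationally independent. Indeed, they are polynomials of distinct degrees below $n$ in $\cos(\pi/2n)$, which has algebraic degree $n$. Since $|\chi'(a_j)|=n/\sin\theta_j$, Kronecker's theorem gives
$$\sup_{s>0}|y(s)|=\frac1n\sum_j\sin\theta_j=\frac1{n\sin(\pi/2n)}>\frac2\pi.$$
Fix $s>0$ with $|y(s)|>2/\pi$.

The residues of $f_\ell$ are coordinates of $\ell$ that diagonalize $A$. The residues of $g_\ell=Sf_\ell$ are coordinates that diagonalize $A_K$. The two changes of coordinates between them have entries
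$$\frac{\chi(a_j\mp b)}{\chi'(a_j)\,(a_j\mp b-a_i)}=\mp\frac{(1+o(1))M}{\chi'(a_j)}.$$
Hence $e^{bs}M^{-2}e^{As}e^{A_Ks}$ is similar to a matrix that tends to a rank-one matrix of trace $-y(s)^2$. Since $4/\pi^2>1/3$, (17) lets us fix $b$ so that
$$e^{bs}\,r(e^{As}e^{A_Ks})\ge\tfrac13n^2\,\Theta(\epsilon,\epsilon-b),\qquad0<\epsilon<1.$$

Finally, suppose that $\tau_D/T\ge s$ and $\rho\tau_D\ge s$. In Lemma 1 we have $\alpha\ge0$ and $\beta\ge-b$, so
$$\tau_D(\Lambda+b\rho)\ge\alpha s+(\beta+b)s+m\ge\log\big(\tfrac13n^2\,\Theta(\epsilon,\epsilon-b)\big).$$
Comparing with (5) and letting $\epsilon\downarrow0$ proves the claim. ∎

### B. The Least Resilient Gain

For a fixed plant, Theorem 1 can be expressed through the closed-loop poles. Order them so that $|z_1|\le\dots\le|z_n|$, and put
$$\Pi=|z_1z_2\cdots z_{n-1}|.$$
The pole of largest modulus is omitted from this product.

**Lemma 3.** Under the hypotheses of Theorem 1, let $a\ge0$, $\sigma>0$ and $0<\epsilon<1$. There is a constant $c$, depending only on $A$ and $\epsilon$, with the following properties.

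1. If $\tau_D/T\ge\epsilon$, then
$$\Lambda\ge\frac aT-\sigma\rho+\frac{\log\Pi-c}{\tau_D}.\tag{18}$$
2. If $\sigma\ge\epsilon$ and $\operatorname{Re}z_j\le-\epsilon|z_j|$ for all $j$, then
$$\Lambda\le\frac{a+\epsilon}T-(1-\epsilon)\sigma\rho+\frac{\log\Pi+c}{\tau_D}.\tag{19}$$

*Proof.* Let $a_j$ be the eigenvalues of $A$.

For property 1, take any $\alpha,\beta$ allowed in (5). Put $W=\max\{1,|z_n|\}$, $p=\alpha+1$ and $q=p+W$. Then $\xi_p=1$, $W+1\le\zeta_q\le3pW$ and $\Delta\le2\zeta_q$. Moreover,
$$|q-a_j|\ge W,\quad|q-z_j|\le3pW,\quad|p-z_j|\ge\max\{1,|z_j|\},\quad|p-a_j|\le p+|A|.$$
Substitution in (4) gives
$$\Theta(\alpha,\beta)\ge\frac{\Pi}{12\cdot3^n\,(\alpha+1+|A|)^{2n+1}}.$$
The function $\epsilon(\alpha-a)-(2n+1)\log(\alpha+1+|A|)$ is bounded below for $\alpha>a$. Hence (18) follows from $\Lambda\ge\hat\Lambda$.

For property 2, take $\alpha=a+\epsilon$ and $\beta=-(1-\epsilon)\sigma$. For $p\in H_0$ and $q\in H_1$, we have $|p-a_j|\ge\epsilon$ and $|q-z_j|\ge\epsilon^2|z_j|\ge\epsilon^3$. Consequently,
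$$1+|p|\le c_1|p-a_j|,\qquad1+|q|+|z_j|\le c_1|q-z_j|,$$
where $c_1$, like $c_2$ below, depends only on $A$ and $\epsilon$. It follows that
$$|S(q)|\le c_2\frac{1+|q|}{1+|q|+|z_n|},\qquad\frac1{|S(p)|}\le c_2\Pi\,\frac{1+|p|+|z_n|}{1+|p|}.$$
The product of the two fractions is at most
$$\max\Big\{1,\frac{1+|q|}{1+|p|}\Big\}\le1+\frac{\Delta}{\xi_p}.$$
Since $\xi_p\zeta_q\le\Delta^2$ and $\zeta_q\le2\Delta$, we get $\Theta\le3c_2^2\Pi$. Theorem 1 now gives (19). ∎

Suppose that $A$ has $\nu$ eigenvalues in the closed right half-plane, counted with multiplicity. Let $\ell_0$ be the unique row vector that vanishes on the stable subspace of $A$ and satisfies
$$\ell_0A^jB=0\quad(0\le j<\nu-1),\qquad\ell_0A^{\nu-1}B=1.$$

**Theorem 2.** Let Assumption 1 hold, let $a>0$ and $\nu\ge2$, and fix $\tau_D>0$. Put
$$\sigma_*=\frac{(\nu-1)L_T}{(T-1)\tau_D}.$$
As $T\downarrow1$,
$$\inf\{|K|:\ K\text{ is resilient}\}\ \sim\ |\ell_0|\,\sigma_*^{\nu}.\tag{20}$$
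Moreover, uniformly over resilient gains, every pole of $S$ has real part at most $-(1-o(1))\sigma_*$.

*Proof.* Let $K$ be resilient, and let $\mathcal U$ be the unobservable subspace of $(K,A)$. Since $A_K$ is Hurwitz, $\mathcal U$ lies in the stable subspace of $A$. The matrix $A$ is cyclic and so has finitely many invariant subspaces. All constants below can thus be chosen independently of $K$.

The quotient loop has some order $k\ge\nu$, the same value of $a$, and growth rate at most zero. Let $z_1,\dots,z_k$ and $\sigma$ refer to this loop. Theorem 1 and $\Theta\ge1$ give $\sigma\ge a/(T-1)$. Therefore $\log\Pi\ge(k-1)L_T-O(1)$, and (18) yields
$$\sigma\rho\tau_D\ge(k-1)L_T-O(1).$$
This proves the assertion about the poles.

Ackermann's formula on the quotient gives $K=\ell_{\mathcal U}\prod_{j=1}^k(A-z_jI)$. Here $\ell_{\mathcal U}\ne0$ depends only on $\mathcal U$ and the plant, and equals $\ell_0$ when $k=\nu$. Since every $|z_j|$ tends to infinity,
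$$|K|\sim|\ell_{\mathcal U}|\prod_{j=1}^k|z_j|\ge(1-o(1))\,|\ell_{\mathcal U}|\,\sigma_*^k.\tag{21}$$
For $k>\nu$, this is of larger order than $\sigma_*^\nu$. The lower bound in (20) follows.

Conversely, fix $0<\epsilon<1/2$ and take $K=\ell_0(A+\sigma_1I)^\nu$ with $\sigma_1=(1+3\epsilon)\sigma_*$. The stable modes of $A$ are hidden, and the quotient loop has all its poles at $-\sigma_1$. Since $\log\sigma_1\sim L_T$, (19) bounds $\tau_D$ times its growth rate by
$$(\nu-1)L_T\big[1-(1-\epsilon)(1+3\epsilon)+o(1)\big].$$
This is negative for $T$ near one, so $K$ is resilient by Remark 1. Its norm is asymptotic to $(1+3\epsilon)^\nu|\ell_0|\sigma_*^\nu$. Letting $\epsilon\downarrow0$ proves (20). ∎

*Remark 2.* Balancing growth against decay would require only $\sigma>a/(T-1)$. The true requirement is larger by an unbounded factor, and its leading term does not depend on how small $a>0$ is.

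### C. The Frequency Bound for Optimal Regulators

We now compare the bound $\bar\tau$ in (3) with the critical value $\tau^*$ of the same controller.

**Theorem 3.** Let Assumption 1 hold, let $n\ge2$, and fix $\lambda^+>a\ge0$. Let $K=B^TP$ be given by (2) with $\lambda^-=2\lambda^+/(T-1)$.

1. For every $Q\succ0$ and $T>1$, we have $\tau^*\le2\bar\tau$.
2. For fixed $Q\succ0$ and $T\downarrow1$,
$$\tau^*\sim\frac{(n-1)L_T}{4\lambda^+-a},\qquad\bar\tau\sim\frac{(n-1)L_T}{2\lambda^+}.$$
3. If $n\ge3$, then for every $T>1$,
$$\sup_{Q\succ0}\frac{\tau^*}{\bar\tau}\ge\frac{2\lambda^+}{2\lambda^+-a}.$$

*Proof.* Property 1 is the usual dwell-time argument. The equations for $P^+$ and $P$ give
$$|e^{At}|\le\sqrt{\operatorname{cond}P^+}\,e^{\lambda^+t},\qquad|e^{A_Kt}|\le\sqrt{\operatorname{cond}P}\,e^{-\lambda^-t}.$$
Since $\lambda^-\rho=2\lambda^+/T$, multiplying these bounds along an attack sequence yields
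$$\Lambda\le\frac{\lambda^+}T\Big(\frac{2\bar\tau}{\tau_D}-1\Big).$$

For the other two properties, use companion coordinates. Then $B$ is the last unit vector, and $A$ differs from the upper shift $J$ only in its last row. This fixed change of coordinates alters $\log\operatorname{cond}P$ by $O(1)$. Put $\Gamma_\lambda=\operatorname{diag}(\lambda^{n-1},\dots,\lambda,1)$.

For property 2, write $\lambda=\lambda^-$ and $P=\lambda\Gamma_\lambda\hat P\Gamma_\lambda$. Then $\hat P$ is the stabilizing solution of the Riccati equation with state matrix, input matrix and weight
$$\big(\lambda^{-1}\Gamma_\lambda A\Gamma_\lambda^{-1}+I,\ \ B,\ \ \lambda^{-2}\Gamma_\lambda^{-1}Q\Gamma_\lambda^{-1}\big)\ \longrightarrow\ (J+I,\ B,\ 0).$$
Let $G\succ0$ solve $(J+I)G+G(J+I)^T=BB^T$. The limiting equation has the solution $G^{-1}$. Its closed-loop matrix is $-G(J+I)^TG^{-1}$, with all eigenvalues at $-1$. The implicit function theorem therefore gives $\hat P\to G^{-1}$.

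Consequently, $\log\operatorname{cond}P=2(n-1)L_T+O(1)$, which gives the formula for $\bar\tau$. Also,
$$z_j\sim-2\lambda^-\quad\text{for every }j.\tag{22}$$
For $T$ near one, the loop is thus observable, with $\sigma\rho\to4\lambda^+$ and $\log\Pi=(n-1)L_T+O(1)$. Applying (18) and (19) and letting $\epsilon\downarrow0$ gives the formula for $\tau^*$.

For property 3, fix $\epsilon\in(0,1)$ and let $\omega$ be large. Put
$$w_{1,2}=-(\lambda^-+\epsilon)\pm\mathrm i\omega,\qquad w_j=-j\omega\quad(3\le j\le n-1),$$
and define $h(z)=\prod_{j=1}^{n-1}(z-w_j)$ and $h_j(z)=h(z)/(z-w_j)$. For a polynomial $g(z)=\sum_{i<n}g_iz^i$, write $g[x]=\sum_ig_ix_{i+1}$. Define $P_0$ by
$$x^TP_0x=h[x]^2+\omega^2\sum_{j=1}^{n-1}|h_j[x]|^2.$$
The numbers $w_j/\omega$ have distinct limits. Hence $\Gamma_\omega^{-1}P_0\Gamma_\omega^{-1}$ has a positive definite limit, and
$$\log\operatorname{cond}P_0=2(n-1)\log\omega+O(1).$$

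We have $B^TP_0x=h[x]$ and $h_j[Ax]=h[x]+w_jh_j[x]$. Since $\operatorname{Re}w_j<-\lambda^-$, the matrix
$$\Omega=(A+\lambda^-I)^TP_0+P_0(A+\lambda^-I)$$
is negative definite on $\ker B^TP_0$. By Finsler's lemma,
$$Q=\mu^2P_0BB^TP_0-\mu\Omega$$
is positive definite for all large $\mu$. For this weight, (2) is solved by $P=\mu P_0$, whose condition number does not depend on $\mu$.

The closed-loop characteristic polynomial is $\det(zI-A)+\mu h(z)$. As $\mu\to\infty$, one root tends to $-\infty$ and the others tend to the $w_j$. Fix $\mu$ so large that $\sigma<\lambda^-+2\epsilon$ and every root has modulus greater than $\omega/2$. For large $\omega$, the loop is observable. Then (18) and (3) give
$$\tau^*\ge\frac{(n-1)\log\omega-O(1)}{(2\lambda^+-a)/T+2\epsilon\rho},\qquad\bar\tau=\frac{(n-1)\log\omega+O(1)}{2\lambda^+/T}.$$
Letting $\omega\to\infty$ and then $\epsilon\downarrow0$ proves property 3. ∎

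*Remark 3.* If $a>0$, the ratio in property 3 exceeds one, so (3) does not guarantee resilience. The estimates use only pole locations and condition numbers, so the failure persists for all sufficiently late policy iterates. The ratio tends to two as $\lambda^+\downarrow a$, which makes property 1 optimal.

The discrepancy arises because the proof in [1] charges one jump of the Lyapunov function per attack, whereas a jump occurs at both ends. If the frequency assumption is instead read as counting both ends, contrary to the convention of [4], then the constant in (3) is correct and property 3 shows that it cannot be lowered.

*Remark 4.* By property 2, the tuning $\lambda^-=2\lambda^+/(T-1)$ with fixed $Q$ fails at every fixed attack frequency once $T$ is close enough to one. Retuning repairs this. Suppose that $a>0$ and $\nu=n\ge2$, and take $\lambda^-=(1+\epsilon)\sigma_*/2$ in (2). By (19), (21) and (22), the resulting regulator is resilient for $T$ near one. Its gain is within a factor $(1+\epsilon)^n+o(1)$ of the least possible.

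## IV. Example

The cruise control model of [1] has $n=3$, $a=0$ and open-loop polynomial $z^2(z+20/9)$. Theorem 3 gives
$$\tau^*\sim\frac{L_T}{2\lambda^+},\qquad\bar\tau\sim\frac{L_T}{\lambda^+}\qquad(T\downarrow1).$$
For this plant and any fixed weight, the bound (3) can thus be halved asymptotically, and no more.

Now take $T=2$, as in [1], and place the closed-loop poles at $-2$, $-\omega_1$ and $-\omega_2$, where $3\le\omega_1\le\omega_2$. Then $\sigma\rho=1$ and $\Pi=2\omega_1$. By Lemma 3,
$$\tau^*\sim\log\omega_1\qquad(\omega_1\to\infty),$$
uniformly in $\omega_2$. If $\omega_1$ is fixed, $\tau^*$ stays bounded as $\omega_2\to\infty$. One arbitrarily fast pole therefore has a bounded cost in resilience, while two have an unbounded cost.

The lower bound of Theorem 1 can also be evaluated by hand. Take $\tau_D=1$, again as in [1], and $\omega_1=\omega_2=\omega\ge6$. In (5) we have $\beta>-2$, so the expression being minimized is at least $\alpha/2-1+\log\Theta$. For $\alpha\ge3$, this is at least $1/2$.

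For $\alpha<3$, choose $p=6$ and $q=\omega$. Then
$$\xi_p\ge3,\quad\zeta_q\ge\omega-3,\quad\Delta\le\tfrac32\omega,\quad S(\omega)\ge\tfrac14,\quad\frac1{S(6)}=\frac{(\omega+6)^2}{37}.$$
These bounds give $\Theta\ge\omega/111$, and so
$$\Lambda\ge\min\Big\{\frac12,\ \log\frac{\omega}{111}-1\Big\}.$$
For $\omega=500$, the worst-case growth rate is at least $1/2$. Yet the plant has no exponentially unstable mode, and the attack-free loop decays at rate $2$.

## V. Conclusion

For single-input static feedback without hidden modes, the sensitivity function determines the worst-case amplification per DoS attack up to a factor of order $n^2$, and this order is attained. The formula yields the least resilient gain for attack durations near one and the sharp constant in the frequency bound of [1]. The lower bounds apply to every gain, whether it is learned or designed from a model.

The constant $82$ has not been optimized, so a direct Lyapunov certificate may be better on a small, well-conditioned loop. Multi-input plants, lower bounds for prescribed burst constants, and predictors located at the actuator [18] are not covered.
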